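# POLYNOMIAL PIVOT BOUNDS FOR LIFTED MONOTONE COMPLEMENTARITY PROBLEMS AND LINEAR PROGRAMS: THE ALL-ONES PARAMETRIC VECTOR AND EVERY SIMPLEX RULE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give two explicit liftings of a linear complementarity problem of order $n$ with a positive semidefinite matrix and integer data of bit length $L$. Both are deterministic. After a standard embedding, the relations they add depend only on $n$ and $L$.

The first lifting is a complementarity problem with a P-matrix. On it, the parametric principal pivoting algorithm with the all-ones parametric vector never drops a variable it has brought in, and stops after $O(n^2L)$ pivots.

The second adds one variable and polynomially many three-term inequalities. It turns a linear program into another linear program on which the simplex method, started from a prescribed basis, never has more than one improving variable. Consequently *every* pivot rule stops after $O(n^3L)$ pivots. With a coarser system of inequalities, Dantzig's rule needs $O(n^2L)$ pivots.

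In each case, at most $n+1$ further pivots give an exact solution of the original problem or show that there is none. Degeneracy is allowed and ties may be broken arbitrarily. The bounds concern the lifted problems and are not strongly polynomial.

**AMS Subject Classification:** 90C05, 90C20, 90C33, 90C49

**Key Words:** linear complementarity, parametric principal pivoting, simplex method, pivot rule, $n$-step vector, central path

## SIGNIFICANCE AND EXPLANATION

The classical pivoting methods for linear and convex quadratic programming can take exponentially many steps. The usual responses are to restrict the data, to randomize, or to look for a better pivot rule. Here the methods are left unchanged, and the problem is enlarged by a fixed system of relations. On the enlarged problem the methods are polynomial in the worst case. For linear programs this holds whichever pivot rule is used, provided that the method starts from the prescribed basis.

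## 1. INTRODUCTION.

The linear complementarity problem (LCP) with data $(q,M)$ is to find $x\in\mathbb R^n$ such that

$$y=q+Mx\ge0,\qquad x\ge0,\qquad x^Ty=0. \tag{1}$$

It is *monotone* if $M$ is positive semidefinite, not necessarily symmetric. The optimality conditions of a convex quadratic program form a monotone LCP. For a linear program, $M$ is skew-symmetric.

Pang [16] asked for useful classes of problems on which a practical pivoting algorithm is polynomially bounded. His tool was a vector $p>0$ with $M_{BB}^{-1}p_B\ge0$ for every index set $B$. With this parametric vector, principal pivoting never removes an $x$-variable from the basis, so $n$ pivots suffice. The idea was developed in [17, 1], but its reach is limited. A P-matrix satisfies the strict form of the condition only if its transpose is hidden Minkowski [13]. Monotone problems can force exponentially many complementary pivots [14, 6], as linear programs do for Dantzig's simplex rule [9].

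Among the positive results for general linear programs, two are closest to ours. Kelner and Spielman [8] obtained a randomized polynomial algorithm which runs the shadow-vertex rule on randomly perturbed and repeatedly rescaled auxiliary polytopes. Kaibel and Kukharenko [7] showed that a suitably nondegenerate polytope has a simple extension with one more dimension and linear diameter. They left open whether a pivot rule can exploit such extensions. Other bounds for the simplex method hold in expectation under random perturbations or assumptions on scaling; see [2] and its references.

We prove the following for integer data of bit length $L$.

1. Every monotone LCP has a lifting to a P-matrix LCP on which the all-ones vector produces the behavior that Pang sought: a variable brought into the basis remains there. The number of pivots is $O(n^2L)$.
2. Every linear program has a lifting to a linear program on which every simplex rule, started from a prescribed basis, takes $O(n^3L)$ pivots.
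3. On a coarser version of the second lifting, Dantzig's rule takes $O(n^2L)$ pivots from the prescribed basis. With a change of objective, it processes every monotone LCP within the same bound.

Each run is followed by a standard rounding of at most $n+1$ pivots.

Such statements would be empty if arbitrary reformulations were allowed, since one could solve the problem while reformulating it. In our liftings the data occur only in the equations $y=q+Mx$, bordered by the usual artificial row and column. Everything else is the same for all problems with given $n$ and $L$. We know of no earlier deterministic polynomial bound for a reformulation of this kind, even for a single pivot rule. We do not obtain a polynomial pivot rule on the original polyhedron, nor do we improve the running times of interior-point methods [11, 10, 12].

Both liftings make the pivots follow the central path $x_iy_i=\mu$. Our two preliminary lemmas are versions of standard tools for that path [11, 10]. The convex constraints $x_iy_i\ge\mu$ behind the second lifting are also used by Nesterov [15]. Deza et al. [5] added inequalities for the opposite purpose, to make the central path imitate a bad simplex path.

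The new ingredient is the way the hyperbolas $x_iy_i=\mu$ are replaced by polygons. An accurate approximation is not enough, because a short path may cross the same breakpoint very often. We make the breakpoints travel along the hyperbola faster than the solution can move. Each is then crossed at most once.

Section 2 recalls the algorithms and proves the preliminary lemmas. Section 3 treats the all-ones vector, Section 4 arbitrary simplex rules, and Section 5 Dantzig's rule and complementary pivoting.

## 2. THE PIVOTING ALGORITHMS AND TWO PRELIMINARY LEMMAS.

We write $e$ for the all-ones vector and $e_i$ for the unit vectors. Norms are Euclidean.

The *parametric principal pivoting algorithm* [4, 16] applies to a system $\bar z=\tilde q+\theta p+\tilde Mz$, where $\tilde M$ is a P-matrix and $p>0$. It starts with $z$ nonbasic and $\theta$ large, and decreases $\theta$ while the basic solution remains nonnegative. If $\theta$ reaches zero, it stops. Otherwise some basic variable is zero and about to become negative. Any one such variable is exchanged with its complement, and the process continues.

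By the *simplex method* for a minimization problem we mean the following. Choose any nonbasic variable with negative reduced cost, and exchange it with any basic variable attaining the minimum in the ratio test. Stop when no reduced cost is negative. *Dantzig's rule* chooses the most negative reduced cost.

Our estimates extend beyond monotone problems. Let $\kappa\ge0$ and $K=\sqrt{1+4\kappa}$. A matrix $M$ belongs to $P_*(\kappa)$ [10] if, whenever $v=Mu$,

$$\sum_{u_iv_i<0}|u_iv_i|\le K^2\sum_{u_iv_i>0}u_iv_i .$$

The case $K=1$ is positive semidefiniteness.

**Lemma 1.** Let $M\in P_*(\kappa)$. Let $\alpha,\beta$ be positive vectors and let $\rho\ge1$ satisfy $\max_i\alpha_i\beta_i\le\rho^2\min_i\alpha_i\beta_i$. For $u\in\mathbb R^n$ put $U_i=\alpha_iu_i$ and $V_i=\beta_i(Mu)_i$. Then

$$\|U-V\|\le\rho K\|U+V\|.$$

Moreover, $\det(\operatorname{diag}(\alpha)+\operatorname{diag}(\beta)M)>0$ for all positive $\alpha,\beta$.

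*Proof.* Let $P$ be the sum of the positive products $U_iV_i$, and let $-N$ be the sum of the negative ones. Then $N\le\rho^2K^2P$ and $4P\le\|U+V\|^2$. Hence

$$\|U-V\|^2=\|U+V\|^2+4(N-P)\le\rho^2K^2\|U+V\|^2 .$$

In particular $U+V=0$ forces $u=0$, so the determinant is nonzero for all positive $\alpha,\beta$. Replacing $\beta$ by $t\beta$ and letting $t$ decrease to zero shows that it is positive. ∎

Call $(q,M)$ *centered* if $q+Me=e$. For integer data let

$$L=n+\sum\lceil\log_2(1+|t|)\rceil ,$$

where $t$ runs over the entries of $M$ and $q$.

**Lemma 2.** From a monotone LCP of order $n$ with integer data one can construct, in $O(n^2)$ arithmetic operations, a centered monotone LCP $(\hat q,\hat M)$ of order $n+1$ with the following properties.

(i) If $M$ is skew-symmetric, so is $\hat M$.

(ii) Suppose that $\hat x\ge0$, $\hat y=\hat q+\hat M\hat x\ge0$, and $\hat x_i\hat y_i\le2^{-24L}$ for all $i$. Then at most $n+1$ pivots produce a solution of (1) or show that none exists.

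*Proof.* Put $\Delta=2^L$. This number bounds $n+1$, the absolute value of every minor of $[M,q]$, and the sum of the absolute values of the data. Let $d=\Delta^2e-\Delta Me-q$, so that $0\le d\le2\Delta^2e$. Consider the monotone LCP with the additional complementary pair $(\xi,\eta)$ and the equations

$$y=q+Mx+d\xi,\qquad \eta=\Delta^3+d^T(\Delta e-x). \tag{2}$$

The point $x=\Delta e$, $\xi=1$ gives $y=\Delta^2e$, $\eta=\Delta^3$. In the variables $\hat x=(x/\Delta,\xi)$ and $\hat y=(y/\Delta^2,\eta/\Delta^3)$, the problem is therefore centered, with matrix

$$\hat M=\begin{pmatrix}M/\Delta&d/\Delta^2\\-d^T/\Delta^2&0\end{pmatrix}.$$

This proves (i).

Suppose that (1) is solvable. It then has a basic solution $(x^*,y^*)$, and $x^*\le\Delta e$ by Cramer's rule. With $\xi^*=0$ this solves (2), and $\eta^*\ge\Delta^3$. For any solution of (2), monotonicity gives

$$0\le(x-x^*)^T(y-y^*)+\xi(\eta-\eta^*)=-x^Ty^*-y^Tx^*-\xi\eta^*,$$

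so $\xi=0$. Thus a solution of (2) either has $\xi=0$ and solves (1), or shows that (1) is unsolvable.

At the point given in (ii), every complementary product in (2) is at most $\Delta^{-21}$. Select the smaller variable of each pair, and let $f$ be the sum of the selected variables. At this point,

$$f\le(n+1)\Delta^{-21/2}<1/(4\Delta^7).$$

Start with $y,\eta$ basic. Take a nonbasic variable with positive value. Decrease it if its reduced cost for $f$ is nonnegative, and increase it otherwise. Stop when it or a blocking basic variable reaches zero, which must happen because $f\ge0$, and pivot in the latter case. After at most $n+1$ such steps we have a vertex, and $f$ has not increased.

The basis determinants of (2) have absolute value at most $n^2(2\Delta^2)^2\Delta\le4\Delta^7$. Every nonzero coordinate of a vertex is therefore at least $1/(4\Delta^7)$. Hence $f=0$, and the vertex solves (2). ∎

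It remains to make the products $x_iy_i$ small in a centered problem. Theorems 1–3 do this for arbitrary real data.

## 3. THE VECTOR OF ALL ONES.

Let $(q,M)$ be centered of order $n$, with $M\in P_*(\kappa)$. Fix $0<h\le1/5$ and an integer $J\ge1$. Put

$$b=1+h,\qquad c=\frac2{2-h},\qquad \tau_0=cb^{-J}.$$

Then $1\le c\le b$ and $\tau_0\le1$.

Introduce variables $u_{ik},v_{ik},w_k$ for $1\le i\le n$ and $1\le k\le2J+1$, and collect them in a vector $z$. Since $I+M$ is nonsingular, the equations

$$y=q+Mx,\qquad x_i+y_i=2+h\sum_k\bigl(u_{ik}+v_{ik}-(2-h)w_k\bigr) \tag{3}$$

define $x$ and $y$ as affine functions of $z$. At $z=0$ they give $x=y=e$. With $\tau=\tau_0+\theta$, define the complementary variables by

$$\bar u_{ik}=\tau+u_{ik}-b^{-k}x_i,\qquad \bar v_{ik}=\tau+v_{ik}-b^{-k}y_i,\qquad \bar w_k=\tau+w_k-b^{-k}c. \tag{4}$$

This is a parametric LCP $\bar z=\tilde q+\theta e+\tilde Mz$ of order $(2n+1)(2J+1)$.

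**Theorem 1.** Let $(q,M)$ be centered, let $M\in P_*(\kappa)$, and let $h\le1/(5K\sqrt n)$. Then $\tilde M$ is a P-matrix. With parametric vector $e$ and any tie-breaking, the parametric principal pivoting algorithm never removes a $z$-variable from the basis. It stops after at most $(2n+1)J$ pivots. At termination,

$$x>0,\qquad y=q+Mx>0,\qquad x_iy_i\le b^{\,5-hJ}\quad(1\le i\le n).$$

*Proof.* We first check the principal minors. Fix a set $B$ of $z$-variables and set the others to zero. By (3), $x=e+(I+M)^{-1}Cz_B$, where $C$ holds the coefficients of $z_B$ in (3). Thus

$$\tilde M_{BB}=I-E(I+M)^{-1}C,$$

where the rows of $E$ belonging to $u_{ik}$, $v_{ik}$ and $w_k$ are $b^{-k}e_i^T$, $b^{-k}e_i^TM$ and $0$. Consequently

$$\det\tilde M_{BB}=\frac{\det(I+M-CE)}{\det(I+M)}=\frac{\det(\operatorname{diag}(\alpha)+\operatorname{diag}(\beta)M)}{\det(I+M)},$$

with

$$\alpha_i=1-h\sum_{k:\,u_{ik}\in B}b^{-k},\qquad \beta_i=1-h\sum_{k:\,v_{ik}\in B}b^{-k}.$$

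These numbers are positive because $h\sum_{k\ge1}b^{-k}=1$. By Lemma 1, the minor is positive.

Now let $t$ stand for any of the $2n+1$ quantities $x_i,y_i,c$. Write $z_{t,k}$ for the variables attached to it in (4). Call a complementary basis *good at* $\tau\ge\tau_0$ if, for every $t$, the basic $z$-variables attached to $t$ are $z_{t,1},\dots,z_{t,k(t)}$ for some $k(t)\ge0$, and the basic solution satisfies

$$\tau\le b^{-k(t)}t\le b\tau. \tag{5}$$

The initial basis is good at $\tau=1$.

In a good basis, the basic variables attached to $t$ have the values $b^{-k}t-\tau$ for $k\le k(t)$ and $\tau-b^{-k}t$ for $k>k(t)$. By (5) they are nonnegative. Only $z_{t,k(t)}$ and $\bar z_{t,k(t)+1}$ can vanish. Summing a geometric series gives

$$t-h\sum_kz_{t,k}=b^{-k(t)}t+hk(t)\tau.$$

Write $k_i,l_i,k_0$ for the values of $k(t)$ belonging to $x_i,y_i,c$. Since $(2-h)c=2$, the second equation of (3) becomes

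$$b^{-k_i}x_i+b^{-l_i}y_i-(2-h)b^{-k_0}c=r_i\tau,\qquad r_i=-h\bigl(k_i+l_i-(2-h)k_0\bigr). \tag{6}$$

For the fixed basis this is an identity in $\tau$. Evaluating it where (5) holds yields $-h+h^2\le r_i\le3h$, and hence

$$-3\le k_i+l_i-(2-h)k_0<1. \tag{7}$$

By (5) and $\tau\ge\tau_0$ we have $k_0\le J$. Therefore $k_i+l_i\le2J$. In particular, the variables $z_{t,k(t)+1}$ all exist.

Differentiate (6) with respect to $\tau$. The vectors with entries $U_i=b^{-k_i}x_i'$ and $V_i=b^{-l_i}y_i'$ satisfy $U+V=r$. By (7), Lemma 1 applies with $\rho=b^2$. Thus

$$\|U\|,\ \|V\|\le b^2K\|r\|\le3hb^2K\sqrt n\le\tfrac35\left(\tfrac65\right)^2<1.$$

It follows that $b^{-k(t)}t-\tau$ strictly increases as $\tau$ decreases. This is also true for the constant $t=c$.

The left inequality of (5) is therefore preserved, and $z_{t,k(t)}$ cannot block. The basis stays good until either $\tau=\tau_0$ or some $\bar z_{t,k(t)+1}$ blocks. In the latter case $b^{-k(t)-1}t=\tau$. The pivot raises $k(t)$ by one without changing the current point, so the new basis is good at the same $\tau$. This holds whichever blocking variable is chosen.

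By induction, no $z$-variable ever leaves the basis. The number of pivots is the final value of $k_0+\sum_i(k_i+l_i)$, which is at most $(2n+1)J$. At $\tau=\tau_0$, (5) shows that $x,y>0$, and (5) and (7) give

$$x_iy_i\le b^{k_i+l_i+2}\tau_0^2\le b^{(2-h)J+3}c^2b^{-2J}\le b^{5-hJ}.\qquad∎$$

**Corollary 1.** A monotone LCP with integer data can be solved, or shown to be unsolvable, by $O(n^2L)$ parametric principal pivots with the all-ones vector on the lifted problem, followed by at most $n+1$ rounding pivots.

*Proof.* Apply Theorem 1 to the problem of Lemma 2, with

$$h=\frac1{5\lceil\sqrt{n+1}\,\rceil},\qquad J=\frac5h+\frac{24L}{h^2}.$$

Since $b^{1/h}\ge2$, the final products are at most $2^{-24L}$. ∎

**Remarks.** (i) The large tableau need not be stored. A pivot changes at most one row of the coefficient matrix of $x$ in (6), and only $2n+1$ variables can block. Each pivot therefore costs $O(n^2)$ arithmetic operations.

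(ii) Theorem 1 concerns the right-hand side $\tilde q$ constructed above. It does not assert Pang's condition for all principal submatrices of $\tilde M$.

(iii) Corollary 1 covers concave regression with rational data. Theorem 2 of the report [16] states that the unlifted regression matrix already satisfies $M_{BB}^{-1}e\ge0$ for all $B$. That statement is incorrect. With unit weights and unit spacing, the five diagonals of $M$ are $1,-4,6,-4,1$. For $A=\{1,2,3,4\}$ one finds $M_{AA}^{-1}e=(5/3,3,3,5/3)^T$. For $B=A\cup\{6\}$, the last entry of $M_{BB}^{-1}e$ is then $1-5/3$ divided by a positive Schur complement.

## 4. THE CASE OF A LINEAR PROGRAM.

Fix $0<h\le1/32$ and an integer $J\ge1$. Put

$$b=1+h,\qquad \varepsilon=b+b^{-1}-2,\qquad \sigma=\tfrac12(b-b^{-1}),\qquad a=1+\tfrac34\varepsilon.$$

Then $\varepsilon=h^2/b<10^{-3}$, $\sigma^2=\varepsilon+\varepsilon^2/4$, and $\sigma\le h$.

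An *index* is a pair of integers $(j,l)$ of equal parity. To each index associate the affine function

$$s_{jl}(\xi,\eta,\theta)=a^j\bigl(b^l\xi+b^{-l}\eta\bigr)+2\varepsilon\bigl(2^{-j}\theta-1\bigr)-2.$$

For a centered problem $(q,M)$, let $Q$ be the polyhedron defined by

$$\begin{gathered}y=q+Mx,\qquad x\ge0,\qquad y\ge0,\qquad 1\le\theta\le2^J,\\ s_{jl}(x_i,y_i,\theta)\ge0\quad\text{for all }i\text{ and all indices with }|l|\le j\le J+1.\end{gathered} \tag{8}$$

The variables of its standard form are $x$, $y$, $\theta-1$, $2^J-\theta$, and the slacks $s_{jl}(x_i,y_i,\theta)$. A basis is specified by $n+1$ nonbasic variables. In the *initial basis* these are $\theta-1$ and the $n$ slacks with index $(0,0)$. Its basic solution is $x=y=e$, $\theta=1$. In contrast with Section 3, $\theta$ will increase.

**Theorem 2.** Let $(q,M)$ be centered, let $M$ be skew-symmetric, and let $h\le1/(32n)$. Apply the simplex method, from the initial basis, to

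$$\text{minimize }q^Tx\quad\text{subject to }(x,y,\theta)\in Q. \tag{9}$$

At every basis before the last, exactly one reduced cost is negative. For every pivot rule and every tie-breaking, the method stops after at most $n(J+1)+1$ pivots. The optimal solution is unique and satisfies

$$x>0,\qquad y>0,\qquad x_iy_i\le2\exp(-h^2J)\quad(1\le i\le n). \tag{10}$$

The proof uses four lemmas. The first describes the planes $s_{jl}=0$ and does not involve $M$.

The *forward neighbors* of $(j,l)$ are $(j+1,l\pm1)$ and $(j+2,l)$. Its *backward neighbors* are $(j-1,l\pm1)$ and $(j-2,l)$. The *cell* $H_{jl}$ is the set of points $(\xi,\eta,\theta)$ at which $s_{jl}=0$ and the six neighboring functions are nonnegative. Direct substitution shows that $(1,1,1)\in H_{00}$.

Relative to $(j,l)$ we use the local coordinates

$$X=a^jb^l\xi,\qquad Y=a^jb^{-l}\eta,\qquad T=2^{-j}\theta,\qquad S=X+Y,\qquad D=X-Y.$$

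With $G_\lambda=b^\lambda X+b^{-\lambda}Y$, we have

$$s_{j+\delta,\,l+\lambda}=a^\delta G_\lambda+2\varepsilon(2^{-\delta}T-1)-2,\qquad G_0=S,\qquad G_{\pm1}=(1+\tfrac\varepsilon2)S\pm\sigma D. \tag{11}$$

**Lemma 3.** At every point of $H_{jl}$:

(i) $0.49\le T\le2.01$, $\ 1.997\le S\le2.002$, and $|D|\le1.51\sigma$. In particular $\xi,\eta>0$.

(ii) $s_{j'l'}>0$ for every index $(j',l')$ other than $(j,l)$ and its six neighbors.

*Proof.* Write $f(\delta,\lambda)=s_{j+\delta,l+\lambda}$ and $\zeta=1+3\varepsilon/8$, so that $a^2-1=\frac32\varepsilon\zeta$. The equation $f(0,0)=0$ reads

$$S+2\varepsilon T=2+2\varepsilon. \tag{12}$$

The inequalities $f(\pm2,0)\ge0$ become

$$\frac{\zeta S}{4a^2}\le T\le\zeta S.$$

They force $S\ge0$, and hence $T\ge0$. Using them alternately with (12), we obtain in turn $S\le2.002$, $T\le2.01$, $S\ge1.997$ and $T\ge0.49$.

The inequalities $f(1,\pm1)\ge0$ and $f(-1,\pm1)\ge0$ imply, respectively,

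$$\frac{\sigma|D|}\varepsilon\le\frac54S-\frac Ta,\qquad \frac{\sigma|D|}\varepsilon\le-\frac14S+2aT.$$

Adding them with weights $2/3$ and $1/3$ gives

$$\frac{\sigma|D|}\varepsilon\le\frac34S+\frac23(a-a^{-1})T\le1.51.$$

Since $\varepsilon\le\sigma^2$, part (i) follows. We also obtain $1.99\le G_\lambda\le2.01$ for $|\lambda|\le1$.

For (ii), first let $|\lambda|\le1$. By (11),

$$f(\delta+2,\lambda)-f(\delta,\lambda)=\tfrac32\varepsilon\bigl(a^\delta\zeta G_\lambda-2^{-\delta}T\bigr).$$

This is positive for $\delta\ge1$ and negative for $\delta\le-3$. As $f$ is nonnegative at the six neighbors, it is positive at all indices with $|\lambda|\le1$ and $|\delta|\ge3$.

Next, (i) gives

$$G_{\pm2}-G_0=\sigma\bigl(2\sigma S\pm(2+\varepsilon)D\bigr)>0.$$

Since $X,Y>0$, the function $\lambda\mapsto G_\lambda$ is convex. Hence $G_{\lambda+2}>G_\lambda$ for $\lambda\ge0$, and $G_{\lambda-2}>G_\lambda$ for $\lambda\le0$. Each value $f(\delta,\lambda)$ with $|\lambda|\ge2$ therefore strictly exceeds a value $f(\delta,\lambda')$ with $|\lambda'|\le1$ and $\lambda'\equiv\lambda \pmod 2$. The latter is nonnegative. ∎

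Thus a point of one cell satisfies all the inequalities $s_{j'l'}\ge0$. If another of them is tight there, its index is a neighbor and the point lies in that neighbor's cell too.

For the next three lemmas we assume only that

$$(q,M)\text{ is centered},\qquad M\in P_*(\kappa),\qquad hK\sqrt n\le1/32. \tag{13}$$

A *label* assigns to each $i$ an index $(j_i,l_i)$ occurring in (8). A point $(x,y,\theta)$ is *good* for the label if

$$y=q+Mx,\qquad 1\le\theta\le2^J,\qquad (x_i,y_i,\theta)\in H_{j_il_i}\quad\text{for all }i.$$

By Lemma 3, good points belong to $Q$. The initial point is good for the label with all indices $(0,0)$.

Fix a label and a good point, with $\theta=\bar\theta$. Write $s_i$ for the $i$-th labeled slack and $S_i,D_i,T_i$ for its local coordinates. From now on $s,S,D,T$ denote the vectors with these entries.

The bounds on $T_i$ imply $|j_i-j_k|\le2$ for all $i,k$. Apply Lemma 1 with $\alpha_i=a^{j_i}b^{l_i}$, $\beta_i=a^{j_i}b^{-l_i}$ and $\rho=a^2$. It shows that $(s,\theta)$ is a system of affine coordinates on the space defined by $y=q+Mx$. It also shows that, for displacements in this space, $dD$ is a linear function of $dS$ with

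$$\|dD\|\le a^2K\|dS\|. \tag{14}$$

Put $d\varphi=2\varepsilon\,d\theta/\bar\theta$. With $T$ evaluated at the good point, the definition of the slacks gives

$$dS=ds-T\,d\varphi. \tag{15}$$

**Lemma 4.** Let $s'$ be the slack of pair $i$ at a neighbor $(j_i+\delta,l_i+\lambda)$ of its labeled index. Then

$$ds'=g^Tds-\Gamma\,d\varphi,\qquad \|g-e_i\|\le1.1hK.$$

For a backward neighbor, $\Gamma<0$. For a forward neighbor, $0.17\le\Gamma\le0.9T_i$.

*Proof.* By (11), $ds'=g^TdS+2^{-\delta}T_i\,d\varphi$, where

$$g^TdS=a^\delta\bigl(1+\tfrac12|\lambda|\varepsilon\bigr)\,dS_i+a^\delta\lambda\sigma\,dD_i.$$

The coefficient of $dS_i$ differs from $1$ by at most $1.51\varepsilon\le0.05h$. The second term occurs only when $|\delta|=1$. By (14), its norm as a functional of $dS$ is at most $a^3\sigma K\le1.01hK$. This proves the bound on $g$.

By (15), $\Gamma=g^TT-2^{-\delta}T_i$. Hence

$$\bigl|\Gamma-(1-2^{-\delta})T_i\bigr|\le1.1hK\cdot2.01\sqrt n\le0.07.$$

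The factor $1-2^{-\delta}$ is $1/2$ or $3/4$ for a forward neighbor, and $-1$ or $-3$ for a backward one. The assertions follow from $T_i\ge0.49$. ∎

**Lemma 5.** Let $\omega=\max_ka^{-2j_k}$. At the good point,

$$d(x^Ty)=\pi^Tds-(\pi^TT)\,d\varphi,\qquad 0.97\omega\le\pi_k\le1.03\omega\quad(1\le k\le n).$$

*Proof.* Since $x_ky_k=a^{-2j_k}(S_k^2-D_k^2)/4$,

$$d(x^Ty)=\tfrac12\sum_ka^{-2j_k}S_k\,dS_k-\tfrac12\sum_ka^{-2j_k}D_k\,dD_k.$$

Each $a^{-2j_k}$ lies between $\omega/a^4$ and $\omega$. The coefficients $\frac12a^{-2j_k}S_k$ therefore lie between $0.995\omega$ and $1.001\omega$. By Lemma 3 and (14), the second term is a functional of $dS$ of norm at most

$$\tfrac12\omega\cdot1.51h\sqrt n\cdot a^2K\le0.024\omega.$$

Thus $d(x^Ty)=\pi^TdS$ with $\pi$ as stated. Now use (15). ∎

Consider bases whose basic solution is good for some label, and whose nonbasic variables are $s_1,\dots,s_n$ together with one more. Besides the initial basis, we need two kinds.

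- In an *intermediate* basis, the extra variable is the slack $s'$ of a forward neighbor in some pair $i$.
- In a *terminal* basis, the extra variable is $2^J-\theta$.

The *designated variable* is $\theta-1$ in the initial basis and $s_i$ in an intermediate basis. At an intermediate basis, Lemma 4 gives

$$d\varphi=\frac{g^Tds-ds'}{\Gamma},\qquad \Gamma>0,\qquad g_i\ge0.965,\qquad |g_k|\le0.035\quad(k\ne i). \tag{16}$$

**Lemma 6.** Start from the initial basis and always let the designated variable enter. However ties in the ratio test are broken, every later basis is intermediate or terminal. A terminal basis is reached within $n(J+1)+1$ pivots, and its basic solution satisfies (10).

*Proof.* At an intermediate basis, replace the $i$-th index of the label by the index of $s'$. The current point is good for the new label, by Lemma 3. At the initial basis keep the label. In both cases, the nonbasic variables held at zero are exactly the $n$ labeled slacks. The motion along this line increases $\theta$, by (16) in the intermediate case.

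Let $\theta^*$ be the largest value at which the point on the line is good. The set of good points is convex, so all points between the current one and this one are good. On this segment, $x$, $y$ and all unlabeled slacks other than those of neighbors are positive. The slacks of backward neighbors increase, by Lemma 4, and so does $\theta-1$.

At $\theta^*$, either $2^J-\theta$ vanishes, or the decreasing slack of a forward neighbor $(j',l')$ does. Such a neighbor occurs in (8). Indeed, a forward step preserves $|l|\le j$, and Lemma 3 applied to its cell gives $2^{-j'}\theta^*\ge0.49$, whence $j'\le J+1$.

The ratio test therefore stops at $\theta^*$, and every eligible leaving variable is of one of these two types. The next basis is intermediate or terminal. The argument includes steps of length zero.

Each intermediate basis raises $\sum_ij_i$ by at least one. This sum starts at zero and never exceeds $n(J+1)$, which proves the pivot bound.

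At a terminal basis, $T_i\le2.01$ gives $j_i\ge J-1$. Thus

$$x_iy_i\le a^{2-2J}S_i^2/4\le2a^{-2J}\le2\exp(-h^2J),$$

because $a^2\ge1+1.4h^2\ge\exp(h^2)$. ∎

*Proof of Theorem 2.* Here $K=1$, and (13) holds. Skew-symmetry gives $q^Tx=x^Ty$ whenever $y=q+Mx$. Lemma 5 therefore supplies the reduced costs.

At the initial basis, the slacks $s_k$ have reduced costs $\pi_k>0$, and $\theta-1$ has negative reduced cost.

At an intermediate basis, substitute (16) into Lemma 5. With $R=\pi^TT/\Gamma$,

$$d(q^Tx)=\sum_k(\pi_k-Rg_k)\,ds_k+R\,ds'. \tag{17}$$

Lemmas 3–5 give

$$\frac{\pi_i}{0.9}\le R\le\frac{1.03\cdot2.01}{0.17}\,n\omega\le12.2\,n\omega. \tag{18}$$

Since $g_i\ge0.965$, the reduced cost of $s_i$ is negative. That of $s'$ is positive. For $k\ne i$, the assumption $h\le1/(32n)$ gives

$$R|g_k|\le12.2\,n\omega\cdot1.1h\le0.42\,\omega<\pi_k,$$

so the reduced cost of $s_k$ is positive too.

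The designated variable is thus the only one that can enter, and Lemma 6 applies to every run of the simplex method. At a terminal basis all reduced costs are positive, by Lemma 5. Its basic solution is the unique optimum. ∎

**Corollary 2.** Consider a linear program with integer data, inequality constraints and nonnegative variables. Let $n$ and $L$ be the order and bit length of the LCP formed by its optimality conditions. There is an explicit linear program of the form (9), with $O(n^5L^2)$ inequalities, on which every simplex rule takes $O(n^3L)$ pivots from the initial basis. At most $n+1$ further pivots give optimal primal and dual solutions of the original program, or show that it has no optimal solution.

*Proof.* Apply Theorem 2 to the problem of Lemma 2, with $h=1/(32(n+1))$ and $J=(24L+1)/h^2$. ∎

**Remarks.** (i) In Corollary 2, the added coefficients have $O(J\log(n+1))$ bits, so all tableau entries have polynomial length. Only three slacks per pair can block, and a change of label alters one row of the system that determines $x$. A pivot can again be carried out in $O(n^2)$ arithmetic operations.

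(ii) A slack which enters the basis never leaves it again, because each $j_i$ only increases. This is the counterpart of the monotonicity in Theorem 1.

(iii) For centered data with $M\in P_*(\kappa)$ and $h\le1/(32Kn)$, the same sign computation applies to the partial derivatives of the quadratic function $x^Ty$. By Lemma 5, this function decreases along the whole of each edge traversed. Hence a primal active-set method for minimizing $x^Ty$ over $Q$, started from the initial basis, also never has a choice of constraint to release.

## 5. ON DANTZIG'S RULE AND LEMKE'S METHOD.

The fine mesh $h\le1/(32n)$ was used only to make every undesignated variable non-improving. Dantzig's rule needs less, namely that the designated variable be the best one. This saves a factor $n$ and allows more general matrices.

**Theorem 3.** Let $(q,M)$ be centered, let $M\in P_*(\kappa)$, and let $h\le1/(32K\sqrt n)$. Apply Dantzig's rule from the initial basis, with the slacks scaled as in (8), to either of the following linear programs:

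(i) minimize $-\theta$ over $Q$;

(ii) minimize $q^Tx$ over $Q$, provided that $M$ is skew-symmetric.

With any tie-breaking, the method stops after at most $n(J+1)+1$ pivots, at a vertex satisfying (10).

*Proof.* By Lemma 6, it suffices to show that the designated variable is always chosen and that terminal bases are optimal. The initial and terminal bases are immediate in (i), and are covered by Lemma 5 in (ii). Consider an intermediate basis.

In (i), (16) shows that the reduced costs of $s_k$ and $s'$ are $-g_k$ and $1$, up to a common positive factor. The unique most negative one belongs to $s_i$.

In (ii), formulas (17) and (18) remain valid, since their derivation used only (13) and skew-symmetry. They show that $s_i$ has negative reduced cost, that $s'$ has positive reduced cost, and that $R\ge\omega$. For $k\ne i$,

$$(\pi_i-Rg_i)-(\pi_k-Rg_k)\le0.06\,\omega-0.93\,R<0.$$

So $s_i$ is chosen. ∎

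**Corollary 3.** A monotone LCP with integer data can be solved, or shown to be unsolvable, by $O(n^2L)$ pivots of Dantzig's rule from the initial basis of one explicit linear program with $O(n^3L^2)$ inequalities, followed by at most $n+1$ rounding pivots.

*Proof.* Use Lemma 2 and Theorem 3(i), with $h=1/(32\lceil\sqrt{n+1}\,\rceil)$ and $J=(24L+1)/h^2$. ∎

**Remarks.** (i) The program in Theorem 3(i) usually has many optimal solutions. The conclusion concerns the vertex reached by Dantzig's rule.

(ii) At an intermediate basis, one pair has two nonbasic slacks, and the designated variable is the older of them. This is the complementary pivot rule of Lemke's method, in the form used by Cottle and Dantzig [3] for generalized complementarity problems. Lemma 6 bounds that method without reference to an objective. Theorems 2 and 3 give conditions under which the simplex method must coincide with it.

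(iii) For a P-matrix, Lemke's method follows the path of the parametric principal pivoting algorithm, with $\theta$ as its artificial variable [4, 16]. Assume as usual that $\theta$ leaves the basis as soon as it is eligible. Then Lemke's method with covering vector $e$ solves the lifted problem of Theorem 1 in at most $(2n+1)J+1$ pivots.

For a general P-matrix, $\kappa$ can be exponentially large, and our bounds are then not polynomial. Two further questions remain open. We do not know whether the bound for all simplex rules can be lowered from $O(n^3L)$ to $O(n^2L)$. Nor do we know whether some lifting that depends on $n$ alone admits a pivot bound independent of $L$.
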